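\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\mF}{{}^m_pF_q^{(\alpha)}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title[The Truncated Hypergeometric Function of a Matrix Argument]
{Evaluating the Truncated Hypergeometric Function of a Matrix Argument
at a Cost Sublinear in the Number of Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Truncated at degree $m$, the hypergeometric function ${}_pF_q^{(\alpha)}$ of
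one $n\times n$ matrix argument is a sum over $P$ partitions. Koev and Edelman
evaluate it in $O(nP^2)$ arithmetic operations. For fixed $p$ and $q$, every
$\alpha>0$ and every $n\ge3$, we lower this to $O(nP^\gamma)$ with $\gamma<1$.
When $p\le2$ and $q\le1$, one can take $\gamma=0.72$. One of our tools is a
recurrence in the degree that involves no partitions. For $p\le q+1$ and
generic parameters it costs $O(mn(q+1)^n)$, which is linear in $m$. All bounds
count operations in exact arithmetic.
\end{abstract}

\maketitle

\section{Introduction}

Many eigenvalue distributions of multivariate statistics and random matrix
theory are hypergeometric functions of a matrix argument~\cite{muirhead}. The
standard way to compute them is the algorithm of Koev and Edelman~\cite{KE},
which adds up a truncated series of Jack functions one term at a time. In this
paper we compute the same sum without forming most of its terms.

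Let $\alpha>0$ and $\theta\equiv1/\alpha$. The \emph{content} of a box
$s=(i,j)$ of a partition $\kappa$ is $c_s\equiv j-1-\theta(i-1)$, and the
\emph{generalized Pochhammer symbol} is
$(a)_\kappa\equiv\prod_{s\in\kappa}(a+c_s)$. Let $X$ have eigenvalues
$x_1,\ldots,x_n$, and let $C_\kappa(X)$ be the Jack function of parameter
$\alpha$, normalized by $\sum_{\kappa\vdash k}C_\kappa(X)=(\tr X)^k$. The
quantity to be computed is
\begin{equation}
\mF(a_{1:p};b_{1:q};X)\equiv\sum_{k=0}^mF_k,\qquad
F_k\equiv\sum_{\kappa\vdash k,\ \kappa_{n+1}=0}
\frac{(a_1)_\kappa\cdots(a_p)_\kappa}{(b_1)_\kappa\cdots(b_q)_\kappa}\cdot
\frac{C_\kappa(X)}{k!}.
\label{trunc}
\end{equation}
We assume that $m\ge2$ and that no denominator in (\ref{trunc}) is zero. The
number of terms is
$$
P_{mn}\equiv\#\{\kappa:\ |\kappa|\le m,\ \kappa_{n+1}=0\}.
$$
The input consists of $\alpha$, the complex parameters and the eigenvalues. The
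cost of an algorithm is its number of arithmetic operations and comparisons.
The integers $p$ and $q$ are fixed, and implied constants depend on them only.

Three obstacles are identified in~\cite{KE}: the degree $m$ must often be
large, the number $P_{mn}$ grows quickly, and each Jack function is expensive.
Koev and Edelman deal with the third and obtain the bound $O(nP_{mn}^2)$. Our
subject is the second, which limits every termwise method, however cheap its
Jack functions are.

\begin{theorem}\label{main}
There is a constant $\gamma=\gamma(p,q)<1$ such that, for all $\alpha>0$, all
$m\ge2$ and all $n\ge3$, the truncation \eqref{trunc} can be computed in
$$
O\big(n\,P_{mn}^{\gamma}\big)
$$
operations. If $p\le2$ and $q\le1$, then one can take $\gamma=0.72$.
\end{theorem}

The second assertion covers ${}_0F_1$, ${}_1F_1$, ${}_2F_0$ and ${}_2F_1$. When
$m$ is large compared with $n^2$, or when $X$ has few distinct eigenvalues, the
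gain is much greater than Theorem~\ref{main} indicates.

\begin{theorem}\label{fine}
Let the distinct eigenvalues of $X$ have multiplicities $n_1,\ldots,n_\ell$,
and put
$$
r\equiv\max(p,q+1),\qquad
W\equiv\ell\prod_{j=1}^{\ell}\binom{n_j+r-1}{r-1}\le n\,r^n .
$$
For all $\alpha>0$ and $n\ge1$, the truncation \eqref{trunc} can be computed
\begin{itemize}
\item[(a)] in $O(mW)$ operations, if $p\le q+1$ and $b_{1:q}$ satisfies the
genericity condition \eqref{generic}, which holds whenever
$\Re b_j\ge1+(n-1)/\alpha$ for all $j$;
\item[(b)] in $O(m^2W\log(n+1))$ operations, with no further assumption;
\item[(c)] in $n\,m^{O(1)}P_{\lfloor m/2\rfloor,n}$ operations, if $p\le2$ and
$q\le1$.
\end{itemize}
\end{theorem}

For fixed $n$ there are on the order of $m^n$ terms, and the bound of~\cite{KE}
is $O(m^{2n})$. Part (a) replaces it by $O(m)$. By part (b), the cost is
polynomial in $m$ and $n$ as soon as the number of distinct eigenvalues is
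bounded. This includes $X=xI$, for which~\cite{KE} needs $O(P_{mn})$
operations. For large $n$, part (c) replaces the growth rate
$\exp(2\pi\sqrt{2m/3})$ of~\cite{KE} by $\exp(\pi\sqrt{m/3})$.

The algorithm behind part (a) is a short recurrence. The others use
interpolation, and those for large $n$ hide high powers of $m$, so their
interest is theoretical. For $r\ge3$ our $\gamma$ is very close to $1$. We
treat one matrix argument only.

Section~\ref{sec_prev} reviews earlier work. Section~\ref{sec_approach}
develops the identities that we need, and Section~\ref{sec_algs} assembles them
into algorithms. The two theorems are proved in Section~\ref{sec_complexity}.
Section~\ref{sec_examples} works out examples, and Section~\ref{sec_concl}
lists open problems.

\section{Previous Algorithms}\label{sec_prev}

The algorithm of~\cite{KE} introduces one eigenvalue at a time through the
branching rule for Jack functions. For $\alpha=1$, Chan, Drensky, Edelman, Kan
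and Koev~\cite{CDEKK} reduced the cost to $O(n^2P_{mn})$. Both algorithms
produce every term of (\ref{trunc}). We know of no earlier bound that is
sublinear in $P_{mn}$, uniformly in $m$ and $n$, for general $\alpha$ and $X$.

In special cases the series can be avoided. There are determinantal formulas
for $\alpha=1$~\cite{GrossRichards}, and Pfaffian formulas for certain
functions with $\alpha=2$~\cite{GuptaRichards}. We claim no improvement where
such a formula is available. The Laplace approximations of Butler and
Wood~\cite{ButlerWood} are fast, but their accuracy cannot be prescribed.

The closest relative of Theorem~\ref{fine}(a) is the holonomic gradient method
of Hashiguchi, Numata, Takayama and Takemura~\cite{HNTT}. It integrates
numerically a system of $2^n$ differential equations for ${}_1F_1^{(2)}$, with
initial values taken from the series. The system is singular where two
eigenvalues coincide; Noro~\cite{Noro} studies its restrictions to such points.
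For $X=xI$, the function ${}_2F_1^{(\alpha)}$ is related to Selberg correlation
integrals, which satisfy a Fuchsian system of size $n+1$~\cite{FR}. These
systems imply that recurrences in the degree exist in the cases they cover.
Differential equations for all $p$ and $q$ were found recently by Chen and
Sahi~\cite{ChenSahi} and by Liu~\cite{Liu}. Our recurrence is explicit and
triangular, starts at degree zero, holds for all $\alpha$ and all $p\le q+1$,
and never divides by $x_i-x_j$.

Several ideas are borrowed. The passage from Cherednik operators to a first
order system in subsection~\ref{ss_rec} follows the correspondence of Cherednik
and Matsuo~\cite{Cherednik,Matsuo}, and our choice of unknowns is modeled on
the weight functions of Tarasov and Varchenko~\cite{TV}. Exchanging one set of
residues for another, as in Lemma~\ref{lem_res}, is the mechanism of
wall-crossing formulas; see, e.g.,~\cite{OY}. The use of rectangular matrix
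multiplication to evaluate a short sum of products at many points is taken from
Williams~\cite{Williams}.

\section{Our Approach}\label{sec_approach}

We use two methods. For small $n$ we embed $F_k$ in a vector whose length does
not depend on $k$, and pass from degree $k-1$ to degree $k$. For large $n$ we
write (\ref{trunc}) in terms of bilinear expressions in polynomials that have
far fewer than $P_{mn}$ coefficients. We then evaluate these expressions
without multiplying the polynomials.

\subsection{Updating the Homogeneous Components}\label{ss_rec}

In this subsection $p\le q+1$. A \emph{state} is a vector
$\be\in\{0,1,\ldots,q\}^n$. We write $\be^{i+}$ and $\be^{i-}$ for $\be$ with
$e_i$ replaced by $e_i+\frac12$ and $e_i-\frac12$, and call these vectors
\emph{half-states}. We write $\be^{i\circ}$ for the half-state in which $e_i$
is replaced by $-\frac12$. Define
\begin{gather*}
b_0\equiv1+\theta(n-1),\qquad
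\sigma_i(\be)\equiv\#\{j\ne i:\ e_j=e_i\},\\
\lambda(\be)\equiv\sum_{i=1}^n(b_{e_i}-b_0)+\theta\cdot\#\{i<j:\ e_i\ne e_j\}.
\end{gather*}
If $p\ge1$, put $\beta_0\equiv a_1-\theta(n-1)$ and
$\beta_e\equiv a_{e+1}-b_e$ for $1\le e<p$.

\begin{lemma}\label{lem_rec}
Suppose that none of $a_{1:p},b_{1:q}$ is real. There are homogeneous
polynomials $\psi_k(\bff)$ of degree $k$ in $x_{1:n}$, indexed by the states
and half-states $\bff$, such that $\psi_k(\bz)=F_k$ and, for every state $\be$,
\begin{align}
\psi_k(\be^{i+})&=x_i\,\psi_{k-1}(\be^{i\circ})
\qquad\text{if $e_i=q$ and $k\ge1$},\label{R1}\\
(k+\lambda(\be))\,\psi_k(\be)&=\sum_{i=1}^n\psi_k(\be^{i+}),\label{R2}\\
\psi_k(\be^{i-})&=
\begin{cases}
\psi_k(\be^{i+})+(\beta_{e_i}+\theta\sigma_i(\be))\,\psi_k(\be)
 &\text{if }e_i<p,\\
\psi_k(\be)&\text{if }e_i\ge p.
\end{cases}\label{R3}
\end{align}
In degree zero, $\psi_0(\bz)=1$, $\psi_0(\bz^{i-})=a_1$ (or $1$, if $p=0$), and
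all other $\psi_0(\bff)$ vanish. Applying the same permutation to the entries
of $\bff$ and to $x_{1:n}$ leaves the value of $\psi_k(\bff)$ unchanged.
\end{lemma}

\begin{proof}
Let $s_{ij}$ exchange $x_i$ and $x_j$. The Dunkl and Cherednik operators are
$$
\nabla_i=\frac{\partial}{\partial x_i}
 +\theta\sum_{j\ne i}\frac{1-s_{ij}}{x_i-x_j},\qquad
Y_i=x_i\nabla_i+\theta\sum_{j>i}s_{ij}-\theta(n-1).
$$
Let $(\Phi f)(x_{1:n})=x_nf(x_n,x_1,\ldots,x_{n-1})$. We use the following
facts from \cite[\S\S2--4]{KS}, where $\xi_i=\alpha Y_i$.
\begin{itemize}
\item[(i)] The $Y_i$ preserve the degree, commute, and are simultaneously
diagonalizable with real eigenvalues. The Jack function $C_\kappa$ is a sum of
joint eigenvectors whose eigenvalues are permutations of
$(\kappa_i-\theta(i-1))_{i=1}^n$.
\item[(ii)] $Y_is_{i,i+1}-s_{i,i+1}Y_{i+1}=\theta$, and $s_{i,i+1}$ commutes
with the other $Y_j$. Consequently it commutes with every polynomial in
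$Y_{1:n}$ that is symmetric in $Y_i$ and $Y_{i+1}$.
\item[(iii)] $Y_i\Phi=\Phi Y_{i+1}$ for $i<n$, and $Y_n\Phi=\Phi(Y_1+1)$.
\end{itemize}
By (i), $\varphi(Y_1,\ldots,Y_n)$ acts on formal power series for any function
$\varphi$ on $\mathbb R^n$. In each degree only finitely many values of
$\varphi$ matter, so the last statement of (ii) extends to such functions.

Define functions
$\varphi_{-1/2},\varphi_0,\varphi_{1/2},\ldots,\varphi_{q+1/2}$ of a real
variable by
$$
\varphi_0(z)=\frac{\Gamma(z+a_1)\cdots\Gamma(z+a_p)}
                  {\Gamma(z+b_1)\cdots\Gamma(z+b_q)}
$$
and, for $e=0,\ldots,q$,
$$
\varphi_{e+1/2}=(z+b_e-1)\,\varphi_e,\qquad
\varphi_{e-1/2}=
\begin{cases}(z+b_e-1+\beta_e)\,\varphi_e&\text{if }e<p,\\
\varphi_e&\text{if }e\ge p.\end{cases}
$$
The factor $z+b_e-1+\beta_e$ equals $z+a_1$ for $e=0$ and $z+a_{e+1}-1$ for
$1\le e<p$. It has no real zero, so all these functions are well defined. From
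$\Gamma(z+1)=z\Gamma(z)$ we get
\begin{equation}
\varphi_{q+1/2}(z)=(z+b_0-1)\,\varphi_{-1/2}(z-1).
\label{wrap}
\end{equation}

For a weakly increasing state or half-state $\bff$ put
$$
\Psi(\bff)=\prod_{i=1}^n
\frac{\varphi_{f_i}(Y_i)}{\varphi_0(-\theta(i-1))}\;\exp(x_1+\cdots+x_n).
$$
By (ii), $\Psi(\bff)$ is invariant under the permutations that fix $\bff$. We
can therefore extend the definition to all $\bff$ by $\Psi(w\bff)=w\Psi(\bff)$,
$w\in S_n$. Let $\psi_k(\bff)$ be the part of $\Psi(\bff)$ of degree $k$. The
last assertion of the lemma holds by construction, and it suffices to verify
(\ref{R1})--(\ref{R3}) for weakly increasing $\be$.

We have $\exp(\tr X)=\sum_\kappa C_\kappa/|\kappa|!$ and
$$
(a)_\kappa=\prod_{i=1}^n
\frac{\Gamma(a+\kappa_i-\theta(i-1))}{\Gamma(a-\theta(i-1))},
$$
so (i) gives $\psi_k(\bz)=F_k$.

Next, $Y_n+b_0-1=x_n\nabla_n$ and $x_n\nabla_n\exp(\tr X)=\Phi\exp(\tr X)$.
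Hence (\ref{wrap}) and (iii) give
$$
\Psi(e_1,\ldots,e_{n-1},q+\tfrac12)
=\Phi\,\Psi(-\tfrac12,e_1,\ldots,e_{n-1})
=x_n\Psi(e_1,\ldots,e_{n-1},-\tfrac12).
$$
This is (\ref{R1}) for $i=n$, and the other $i$ with $e_i=q$ follow by
symmetry.

Let $\{l,\ldots,h\}$ be the set of positions at which $\be$ takes a given value
$e$. For $i$ in this block put
$$
Z_i=x_i\nabla_i+\theta\sum_{j>h}s_{ij}-\theta(n-1).
$$
Then $s_{ij}Z_js_{ij}=Z_i$ for $i,j$ in the block. Since $\Psi(\be)$ is
symmetric in $x_l,\ldots,x_h$, we also have
$Y_i\Psi(\be)=(Z_i+\theta(h-i))\Psi(\be)$. The vectors $\be^{h+}$ and
$\be^{l-}$ are weakly increasing. Therefore, with $s_{ii}=1$,
\begin{equation}
\Psi(\be^{i+})=s_{ih}(Y_h+b_e-1)\Psi(\be)=(Z_i+b_e-1)\Psi(\be),
\label{up}
\end{equation}
and, if $e<p$,
$$
\Psi(\be^{i-})=s_{il}(Y_l+b_e-1+\beta_e)\Psi(\be)
=(Z_i+\theta(h-l)+b_e-1+\beta_e)\Psi(\be).
$$
As $h-l=\sigma_i(\be)$, subtraction gives the first case of (\ref{R3}). The
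second case is immediate from $\varphi_{e-1/2}=\varphi_e$.

Now substitute $Z_i\Psi(\be)=(Y_i-\theta(h-i))\Psi(\be)$ in (\ref{up}) and sum
over all $i$. In degree $k$ we have $\sum_iY_i=k-\theta\binom n2$. The numbers
$h-i$ add up to $\binom n2-\#\{i<j:e_i\ne e_j\}$, and
$\sum_i(b_{e_i}-1)=\sum_i(b_{e_i}-b_0)+2\theta\binom n2$. This gives
(\ref{R2}).

Finally, if $\bff$ is weakly increasing and $f_n>0$, then $\varphi_{f_n}(Y_n)$
contains the factor $x_n\nabla_n$, which annihilates constants. Hence
$\psi_0(\bff)=0$. The value of $\psi_0(\bz^{i-})$ follows from (\ref{R3}).
\end{proof}

\subsection{Splitting the Series}\label{ss_split}

Take auxiliary variables $y_1,\ldots,y_N$ with $N>m$. Let
$K_\nu\equiv\theta^{|\nu|}J_\nu(y_{1:N})$, where $J_\nu$ is the Jack function
in the normalization of~\cite{Stanley}. Thus
$C_\nu=\alpha^{|\nu|}|\nu|!\,J_\nu/j_\nu$, with $j_\nu$ the product of the
upper and lower hook lengths. Put
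$$
E(x)\equiv\prod_{j=1}^N(1-xy_j)^{-\theta}=\sum_{k\ge0}g_kx^k .
$$
The Cauchy identity~\cite{Stanley} reads
\begin{equation}
E(x_1)\cdots E(x_n)=\sum_{\kappa_{n+1}=0}
\frac{C_\kappa(X)}{|\kappa|!}\,K_\kappa .
\label{cauchy}
\end{equation}
By the Pieri rule~\cite{Stanley}, $g_kK_\mu$ is a combination of the $K_\nu$
for which $\nu/\mu$ is a horizontal strip, that is,
$\nu_1\ge\mu_1\ge\nu_2\ge\mu_2\ge\cdots$.

We need the coefficients only for one box. Let
$$
\zeta(z)\equiv1+\frac{\theta}{(z-1)(z+\theta)},\qquad
T_\nu(z)\equiv\frac1z\prod_{s\in\nu}\zeta(z-c_s).
$$
Then
\begin{equation}
T_\nu(z)=\sum_s\frac{\tau_\nu(s)}{z-c_s},\qquad
K_{(1)}K_\nu=\sum_s\tau_\nu(s)K_{\nu+s},
\label{kerov}
\end{equation}
where $s$ runs over the boxes that can be added to $\nu$, the $c_s$ are
distinct, and $\tau_\nu(s)>0$~\cite{Kerov}. Define the operators
$$
A\equiv\sum_jy_j^2\frac{\partial}{\partial y_j},\qquad B\equiv A+K_{(1)} .
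$$
Comparing (\ref{kerov}) with \cite[(2.13c), (3.4)]{BF}, we have
\begin{equation}
AK_\nu=\sum_s\alpha c_s\,\tau_\nu(s)K_{\nu+s},\qquad
BK_\nu=\sum_s(\alpha c_s+1)\,\tau_\nu(s)K_{\nu+s}.
\label{AB}
\end{equation}

These operators generate the familiar action of the substitution
$y\mapsto y/(1-xy)$, without and with a multiplier. Multiplication by $E(x)$
therefore factors as
\begin{equation}
E(x)=e^{xB}e^{-xA},\qquad\text{that is,}\qquad
g_k=\sum_{j=0}^k\frac{(-1)^j}{j!\,(k-j)!}\,B^{k-j}A^j .
\label{mobius}
\end{equation}
To check this, note that $K_{(1)}=\theta\sum_jy_j$, so that
$$
E'(x)=\Big(K_{(1)}+\theta\sum_j\frac{xy_j^2}{1-xy_j}\Big)E(x)=BE(x)-E(x)A
$$
as operators. This equation and $E(0)=1$ determine the power series $E(x)$.

Suppose that $(b_j)_\nu\ne0$ for all $|\nu|\le m$. Define a linear functional
$\Lambda$ on the symmetric polynomials of degree at most $m$ by
$$
\Lambda(K_\nu)\equiv\prod_{s\in\nu}G(c_s),\qquad
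G(z)\equiv\frac{(z+a_1)\cdots(z+a_p)}{(z+b_1)\cdots(z+b_q)} .
$$
Square brackets will select the terms of the indicated degrees in $y$. Fix an
integer $0\le d<m$. For $1\le i\le n$ and $m-d\le k\le m$ put $U_0\equiv1$ and
\begin{gather*}
U_i\equiv[E(x_i)U_{i-1}]_{<m-d},\qquad
f_{ik}\equiv[E(x_i)U_{i-1}]_k,\\
h_{ik}\equiv[E(x_{i+1})\cdots E(x_n)]_{\le m-k}.
\end{gather*}
Let
$$
\cS\equiv\{\nu:\ |\nu|\le m,\ \nu_{n+1}=0,\ |\nu|-\nu_1<m-d\},
$$
and let $V$ be the span of the $K_\nu$ with $\nu\in\cS$. Deleting the first row
shows that
\begin{equation}
|\cS|\le(m+1)\,P_{m-d-1,n}.
\label{sizeS}
\end{equation}

\begin{lemma}\label{lem_split}
We have
\begin{equation}
\mF(a_{1:p};b_{1:q};X)
=\Lambda(U_n)+\sum_{i=1}^n\sum_{k=m-d}^m\Lambda(f_{ik}h_{ik}).
\label{split}
\end{equation}
All $U_i$ and $f_{ik}$ lie in $V$, and their coordinates can be computed in
$n\,m^{O(1)}|\cS|$ operations. If $d\le m/2$, the same holds for the $h_{ik}$.
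\end{lemma}

\begin{proof}
By (\ref{cauchy}), the truncation is the sum of
$x_1^{k_1}\cdots x_n^{k_n}\Lambda(g_{k_1}\cdots g_{k_n})$ over
$k_1+\cdots+k_n\le m$. The terms of total degree less than $m-d$ give
$\Lambda(U_n)$. Group the others by the first index $i$ at which
$k=k_1+\cdots+k_i$ is at least $m-d$, and by this value of $k$. The result is
(\ref{split}).

By the Pieri rule, every $K_\nu$ that occurs in $E(x_i)U_{i-1}$ has at most $i$
parts and satisfies $\nu_2+\nu_3+\cdots\le|\mu|$ for some $K_\mu$ in $U_{i-1}$.
As $|\mu|<m-d$, both $U_i$ and $f_{ik}$ lie in $V$.

The set $\cS$ is closed under removal of boxes, while $A$ and $B$ only add
boxes. In applying (\ref{mobius}) we may thus discard, at every step, the
coordinates outside $\cS$. By (\ref{AB}), one application of $A$ or $B$ then
costs $m^{O(1)}|\cS|$, and so does one multiplication by $E(x_i)$.

If $d\le m/2$, then $\cS$ contains every partition of size at most $d$ with at
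most $n$ parts. The $h_{ik}$ are then computed in the same way, for
$i=n,n-1,\ldots,1$.
\end{proof}

\subsection{Choosing the Parameters}\label{ss_interp}

It remains to evaluate $\Lambda(f_{ik}h_{ik})$. We shall do so only for
convenient values of the parameters, which is enough. The boxes that occur in
(\ref{trunc}) form the set
$$
\cB\equiv\{(i,j):\ i\le n,\ ij\le m\},\qquad
|\cB|\le\min\big(m^2,\ m(1+\log n)\big).
$$

\begin{lemma}\label{lem_interp}
Suppose that $\mF(a_{1:p};b_{1:q};tX)$ is known on a product grid with $m^2+1$
values of each of $a_1,\ldots,a_p,b_1,\ldots,b_q,t$. Then $m^{O(1)}$ further
operations yield ${}^m_{p'}F_{q'}^{(\alpha)}$ at $X$, for any $p'\le p$, any
$q'\le q$ and any parameters for which it is defined.
\end{lemma}

\begin{proof}
Let $\Delta(b)=\prod_{s\in\cB}(b+c_s)$. The truncation is defined exactly when
all $\Delta(b_j)\ne0$. The product
$\Delta(b_1)\cdots\Delta(b_q)\cdot\mF(a_{1:p};b_{1:q};tX)$ is a polynomial of
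degree at most $m^2$ in each of the $p+q+1$ variables, so interpolation gives
its coefficients. The coefficient of $t^k$ is
$\Delta(b_1)\cdots\Delta(b_q)F_k$.

For $\kappa\vdash k$, the polynomials $(a)_\kappa$ and $\Delta(b)/(b)_\kappa$
are monic of degrees $k$ and $|\cB|-k$. Taking the coefficient of $a_p^k$
therefore removes the parameter $a_p$, and taking that of $b_q^{|\cB|-k}$
removes $b_q$.
\end{proof}

\subsection{Joining the Two Parts for ${}_2F_1$}\label{ss_jacobi}

Let $p=2$, $q=1$, $b=b_1$, and suppose that the parameters are real with
\begin{equation}
a_1=N\theta,\quad N>m,\qquad a_2>a_1,\qquad b>a_1+a_2+(1+\theta)(m+1)^2 .
\label{selberg}
\end{equation}
In this range $\Lambda$ is an average, and we can use orthogonal polynomials.

\begin{lemma}\label{lem_jacobi}
Under \eqref{selberg}, $\Lambda(fh)$ can be computed in $m^{O(1)}|\cS|$
operations for any $f,h\in V$ with $\deg(fh)\le m$.
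\end{lemma}

\begin{proof}
The numbers $u=a_2-(N-1)\theta$ and $v=b-a_2-(N-1)\theta$ are positive. Let
$\langle\cdot\rangle$ be the average over $[0,1]^N$ with density proportional
to
$$
\prod_jy_j^{u-1}(1-y_j)^{v-1}\prod_{i<j}|y_i-y_j|^{2\theta}.
$$
Kadell's integral~\cite{Kadell} states that
$\langle K_\nu\rangle=K_\nu(1,\ldots,1)\,(a_2)_\nu/(b)_\nu$, and
$K_\nu(1,\ldots,1)=(a_1)_\nu$ by \cite[Thm.~5.4]{Stanley}. Thus
$\Lambda(fh)=\langle fh\rangle$.

The generalized Jacobi polynomials
$\cP_\kappa=K_\kappa+\sum_{\mu\subsetneq\kappa}c_{\kappa\mu}K_\mu$ are pairwise
orthogonal for this average. They satisfy
$\cD\cP_\kappa=\omega_\kappa\cP_\kappa$, where
\begin{gather*}
\cD K_\kappa=\omega_\kappa K_\kappa
-\sum_s\binom{\kappa}{\kappa-s}(a_1+c_s)(a_2+c_s)K_{\kappa-s},\\
\omega_\kappa=b|\kappa|+2\sum_{s\in\kappa}c_s,\qquad
\binom{\kappa}{\kappa-s}
=\theta\,\tau_{\kappa-s}(s)\,\frac{j_\kappa}{j_{\kappa-s}},
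\end{gather*}
and the first sum is over the removable boxes. See~\cite{Lassalle} and
\cite[(2.1c), (2.11c), (2.13), (2.17)]{BF}. By (\ref{selberg}), partitions of
different sizes not exceeding $m+1$ have different $\omega_\kappa$.

The $\cP_\kappa$ with $\kappa\in\cS$ form a basis of $V$. If
$f=\sum\hat f_\kappa\cP_\kappa$ and $h=\sum\hat h_\kappa\cP_\kappa$, then
$$
\Lambda(fh)=\sum_{\kappa\in\cS}\hat f_\kappa\,\hat h_\kappa\,
\langle\cP_\kappa^2\rangle .
$$

\emph{The coefficients.} The number $\omega_\kappa$ is determined by the three
integers $|\kappa|$, $\sum(i-1)$ and $\sum(j-1)$, the sums being over
$(i,j)\in\kappa$. So $\cD$ has only $O(m^5)$ distinct eigenvalues on $V$. For
each of them, $\omega$, compute
$$
\prod_{\omega'\ne\omega}\frac{\cD-\omega'}{\omega-\omega'}\,f
=\sum_{\omega_\kappa=\omega}\hat f_\kappa\cP_\kappa .
$$
The partitions on the right all have the same size, so for each of them
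$\hat f_\kappa$ is the coefficient of $K_\kappa$ in this vector. Altogether we
apply $\cD$ only $m^{O(1)}$ times, each time at a cost of $m^{O(1)}|\cS|$. The
same works for $h$.

\emph{The norms.} For $|\nu|\le m+1$, the equation
$\cD\cP_\nu=\omega_\nu\cP_\nu$ gives the coefficients of $\cP_\nu$ by back
substitution from the top degree down. The three highest degrees contain
$O(m^2)$ terms and cost $m^{O(1)}$.

Let $\kappa=\mu+s\in\cS$, and let $\rho$ be the coefficient of $\cP_\mu$ in
$K_{(1)}\cP_\kappa$. To find $\rho$, form the three highest degrees of this
product. Eliminate the terms of degree $|\kappa|+1$, and then those of degree
$|\kappa|$, by subtracting multiples of the $\cP_\nu$, and read off the
coefficient of $K_\mu$. This uses only the three highest degrees of $m^{O(1)}$
polynomials $\cP_\nu$. Expanding $\langle K_{(1)}\cP_\mu\cP_\kappa\rangle$ in
two ways gives
$$
\tau_\mu(s)\,\langle\cP_\kappa^2\rangle=\rho\,\langle\cP_\mu^2\rangle .
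$$
Starting from $\langle1\rangle=1$, each norm thus costs $m^{O(1)}$.
\end{proof}

\subsection{Joining the Two Parts in General}\label{ss_general}

Now let $q\ge1$ and $p\le q+1$, and suppose that
\begin{equation}
\Im b_j=j,\qquad j=1,\ldots,q.
\label{imag}
\end{equation}
We shall absorb $h_{ik}$ into the functional. For a $q$-tuple of partitions
$\bmu=(\mu^1,\ldots,\mu^q)$, of total size $|\bmu|$, put
$$
G_\bmu(z)\equiv(-1)^q\prod_{j=1}^p(z+a_j)\prod_{j=1}^qT_{\mu^j}(-z-b_j),\qquad
\Lambda_\bmu(K_\nu)\equiv\prod_{s\in\nu}G_\bmu(c_s).
$$
The empty tuple gives $G$ and $\Lambda$. If a box $t$ can be added to the
component $\mu^j$, we write $\bmu+t$ for the resulting tuple and put
$w_t\equiv-b_j-c_t$. By (\ref{kerov}) and (\ref{imag}), the $w_t$ are distinct
and not real, and $G_\bmu$ has at most simple poles, all among the $w_t$.

\begin{lemma}\label{lem_res}
Let $R=A$ and $\rho(z)=\alpha z$, or let $R=B$ and $\rho(z)=\alpha z+1$. If $f$
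is a homogeneous symmetric polynomial of degree $k<m$, then
$$
\Lambda_\bmu(Rf)=\chi\,\Lambda_\bmu(f)
-\sum_t\frac{\rho(w_t)}{w_t}\Big(\Res_{z=w_t}G_\bmu\Big)\Lambda_{\bmu+t}(f),
$$
where $\chi$ is the coefficient of $z^{-1}$ in the expansion of
$\rho(z)G_\bmu(z)(z^{-1}+\theta kz^{-3})$ at infinity.
\end{lemma}

\begin{proof}
Take $f=K_\nu$ with $\nu\vdash k$. By (\ref{kerov}) and (\ref{AB}),
$\Lambda_\bmu(RK_\nu)$ equals $\Lambda_\bmu(K_\nu)$ times the sum of the
residues of $\rho\,G_\bmu T_\nu$ at the poles of $T_\nu$.

At infinity, $T_\nu(z)=z^{-1}+\theta kz^{-3}+O(z^{-4})$, and
$\rho\,G_\bmu=O(z^2)$ because $p\le q+1$. Hence the sum of all finite residues
is $\chi$. The residues at the poles of $T_\nu$ therefore add up to
$$
\chi-\sum_t\rho(w_t)\,T_\nu(w_t)\Res_{z=w_t}G_\bmu .
$$
Finally, $G_{\bmu+t}(z)=G_\bmu(z)\,\zeta(w_t-z)$, so that
$\Lambda_{\bmu+t}(K_\nu)=w_tT_\nu(w_t)\Lambda_\bmu(K_\nu)$.
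\end{proof}

We also need Coppersmith's theorem~\cite{Coppersmith}: for every fixed
$\varepsilon>0$ and all $M\le L^{0.17}$, an $L\times M$ matrix can be
multiplied by an $M\times L$ matrix in $O(L^{2+\varepsilon})$ operations.

\begin{lemma}\label{lem_mm}
Let $M$ be the number of $q$-tuples with $|\bmu|\le d$, and let $L$ be an
integer with $|\cS|\le L^2$ and $M\le L^{0.17}$. Under \eqref{imag}, and for
every fixed $\varepsilon>0$, all the numbers $\Lambda(f_{ik}h_{ik})$ can be
computed in $n\,m^{O(1)}L^{2+\varepsilon}$ operations.
\end{lemma}

\begin{proof}
Let $\Lambda^{ik}$ be the functional $f\mapsto\Lambda(fh_{ik})$ on homogeneous
polynomials of degree $k$. Then $\Lambda^{nk}=\Lambda$ and
\begin{equation}
\Lambda^{i-1,k}(f)=\sum_{j=0}^{m-k}x_i^j\,\Lambda^{i,k+j}(g_jf).
\label{back}
\end{equation}
By (\ref{mobius}), $g_j$ is a combination of $j+1$ words of length $j$ in $A$
and $B$. Lemma~\ref{lem_res} removes the letters one at a time, and each
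removal raises $|\bmu|$ by at most one. Downward induction on $i$ gives
representations
\begin{equation}
\Lambda^{ik}=\sum_{|\bmu|\le m-k}z^{ik}_\bmu\,\Lambda_\bmu .
\label{short}
\end{equation}
Since $m-k\le d$, all the coefficients are found in $n\,m^{O(1)}M$ operations.

Fix $i$ and $k$. By Lemma~\ref{lem_split} it remains to evaluate (\ref{short})
at all $K_\nu$ with $\nu\in\cS$ and $|\nu|=k$. Encode such a $\nu$ as the path
that leaves a source, visits the vertices
$$
(j,\ \nu_j,\ \nu_1+\cdots+\nu_j),\qquad j=1,\ldots,\min(m,n),
$$
and ends in a sink. Every condition on $\nu$ involves one vertex or two
consecutive vertices. So these partitions are exactly the paths from source to
sink in a layered graph with $m^{O(1)}$ edges.

Let $\mathrm{in}(v)$ count the paths from the source to $v$, and
$\mathrm{out}(v)$ those from $v$ to the sink. Then
$\mathrm{in}(v)\,\mathrm{out}(v)\le|\cS|\le L^2$. On a given path, let $v'$ be
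the first vertex after the source with $\mathrm{out}(v')\le L$, and let $v$ be
its predecessor. Either $v$ is the source or $\mathrm{out}(v)>L$. In both cases
$\mathrm{in}(v)\le L$. Thus every path contains an edge $v\to v'$ with
$\mathrm{in}(v)\le L$ and $\mathrm{out}(v')\le L$.

The partitions through such an edge are all pairs $(\nu',\nu'')$, where $\nu'$
is one of at most $L$ choices for the upper rows and $\nu''$ is one of at most
$L$ choices for the lower rows. With each box kept in its position in $\nu$,
$$
\Lambda^{ik}(K_\nu)=\sum_\bmu
\Big(z^{ik}_\bmu\prod_{s\in\nu'}G_\bmu(c_s)\Big)
\Big(\prod_{s\in\nu''}G_\bmu(c_s)\Big).
$$
These numbers are the entries of a product of matrices of sizes at most
$L\times M$ and $M\times L$. Forming the factors costs $m^{O(1)}LM$, and
multiplying them costs $O(L^{2+\varepsilon})$. We do this for each $i$, each
$k$ and each such edge.
\end{proof}

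\section{Algorithms for the Evaluation of ${}^m_pF_q^{(\alpha)}$}
\label{sec_algs}

\subsection{The Case of Few Eigenvalues}

Let $p\le q+1$, and assume that
\begin{equation}
k+\lambda(\be)\ne0\qquad\text{for all states $\be$ and all }1\le k\le m.
\label{generic}
\end{equation}
This excludes finitely many hyperplanes in the space of $b_{1:q}$. If
$\Re b_j\ge b_0$ for all $j$, then $\Re\lambda(\be)\ge0$ and (\ref{generic})
holds.

\begin{algorithm}[Recurrence in the degree]\label{alg_rec}
Under (\ref{generic}), the following returns (\ref{trunc}).
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>set $\psi_0$ as in Lemma~\ref{lem_rec}; \ $F=1$\\
\>\texttt{for} $k=1:m$\\
\>\>\texttt{for} all states $\be$, in order of decreasing $e_1+\cdots+e_n$\\
\>\>\>for each $i$ with $e_i=q$, compute $\psi_k(\be^{i+})$ from (\ref{R1})\\
\>\>\>compute $\psi_k(\be)$ from (\ref{R2})\\
\>\>\>for each $i$, compute $\psi_k(\be^{i-})$ from (\ref{R3})\\
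\>\>\texttt{endfor}\\
\>\>$F=F+\psi_k(\bz)$\\
\>\texttt{endfor}; \ \texttt{return} $F$
\end{tabbing}
\end{algorithm}

If $e_i<q$, then $\be^{i+}=\bff^{i-}$, where $\bff$ is $\be$ with $e_i$
increased by one. The state $\bff$ is treated before $\be$, so every quantity
is available when it is needed. For non-real parameters the output is correct
by Lemma~\ref{lem_rec}. The output and (\ref{trunc}) are both continuous in the
parameters wherever their denominators do not vanish, so the output is correct
in general.

When eigenvalues repeat, the symmetry in Lemma~\ref{lem_rec} lets us keep one
value per orbit of the permutations that fix $(x_1,\ldots,x_n)$. An orbit of
states is an $\ell\times(q+1)$ table that records how often each of
$0,\ldots,q$ occurs with each distinct eigenvalue.

\subsection{The Case of Many Eigenvalues}

\begin{algorithm}[Splitting, $p\le2$ and $q\le1$]\label{alg_half}
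Set $d=\lfloor m/2\rfloor$.
\begin{enumerate}
\item Choose $m^2+1$ values of $a_1$, then of $a_2$, then of $b$, so that every
triple satisfies (\ref{selberg}). Choose any $m^2+1$ values of $t$.
\item At each grid point compute $U_n$, $f_{ik}$ and $h_{ik}$ for the matrix
$tX$ by Lemma~\ref{lem_split}, and evaluate (\ref{split}) for ${}_2F_1$ by
Lemma~\ref{lem_jacobi}.
\item Recover the required value by Lemma~\ref{lem_interp}.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Splitting, $r\ge3$]\label{alg_gen}
The integers $d$ and $L$ are specified in Section~\ref{sec_complexity}.
\begin{enumerate}
\item Increase $q$ to $r-1$, if necessary. Choose a grid as in
Lemma~\ref{lem_interp} on which (\ref{imag}) holds.
\item At each grid point compute $U_n$ and $f_{ik}$ for the matrix $tX$ by
Lemma~\ref{lem_split}, and evaluate (\ref{split}) by Lemma~\ref{lem_mm}.
\item Recover the required value by Lemma~\ref{lem_interp}.
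\end{enumerate}
\end{algorithm}

\section{Complexity Analysis}\label{sec_complexity}

\begin{proof}[Proof of Theorem~\ref{fine}]
(a) Here $r=q+1$, and there are $\prod_j\binom{n_j+q}{q}$ orbits of states. For
one orbit the indices $i$ fall into at most $\ell(q+1)$ classes, so
(\ref{R1})--(\ref{R3}) cost $O(\ell)$. Each degree in Algorithm~\ref{alg_rec}
thus costs $O(W)$.

(b) If $r=1$, then (a) applies. Let $r\ge2$ and $l=r-1-q$, and consider
$$
\Theta(t)={}^m_pF_{r-1}^{(\alpha)}
\big(a_{1:p};\,b_1+t,\ldots,b_q+t,
\underbrace{1/t,\ldots,1/t}_{l};\,t^{-l}X\big).
$$
Its $\kappa$-term is that of (\ref{trunc}) with
$(b_1)_\kappa\cdots(b_q)_\kappa$ replaced by $\prod_{s\in\kappa}Q_s(t)$, where
$$
Q_s(t)=(1+tc_s)^l\prod_{j=1}^q(b_j+t+c_s).
$$
So $\Theta(t)\prod_{s\in\cB}Q_s(t)$ is a polynomial of degree at most
$(r-1)|\cB|$. Moreover $Q_s(0)\ne0$ for $s\in\cB$, and $\Theta(0)$ is the
required value.

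Take $t=\sqrt{-1}\,\tau$ with $\tau\ge n+1+\sum_j|\Im b_j|$. Every lower
parameter then has imaginary part either at least $n+1$ or equal to $-1/\tau$.
It follows that $\Im\lambda(\be)\ne0$ for $\be\ne\bz$, and (\ref{generic})
holds. We run Algorithm~\ref{alg_rec} at $(r-1)|\cB|+1$ such points and
interpolate. The cost is $O(|\cB|\,mW+|\cB|^2)$, which is $O(m^2W\log(n+1))$
because $W\ge n$.

(c) Algorithm~\ref{alg_half} uses $m^{O(1)}$ grid points. By
Lemmas~\ref{lem_split} and~\ref{lem_jacobi}, each costs $n\,m^{O(1)}|\cS|$. Now
apply (\ref{sizeS}), noting that $m-d-1\le\lfloor m/2\rfloor$.
\end{proof}

To express these costs through $P_{mn}$ we need three elementary estimates.

\begin{lemma}\label{lem_count}
\begin{itemize}
\item[(i)] $P_{mn}\ge m^l/(l!)^2\ge(m/l^2)^l$ for $1\le l\le n$.
\item[(ii)] There are at most $\exp(\pi\sqrt{2qd/3})$ $q$-tuples of partitions
of total size at most $d$. In particular, $P_{mn}\le\exp(\pi\sqrt{2m/3})$.
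\item[(iii)] $P_{m-d,n}\le e^{-dl/(2m)}P_{mn}$ for $0\le d\le m$ and every
integer $1\le l\le\min(n,\sqrt m)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) There are $\binom{m+l}{l}\ge m^l/l!$ vectors of $l$ nonnegative integers
with sum at most $m$, and at most $l!$ of them sort to the same partition.

(ii) For every $t>0$ the number in question is at most
$$
e^{td}\prod_{k\ge1}(1-e^{-tk})^{-q}\le\exp\Big(td+\frac{q\pi^2}{6t}\Big).
$$
Minimize over $t$.

(iii) Let $\pi_k=P_{kn}-P_{k-1,n}$, with $P_{kn}=0$ for $k<0$. By conjugation,
$\pi_k$ counts the partitions of $k$ into parts not exceeding $n$, so it is
nondecreasing in $k$. Adding up all parts of these partitions gives
$$
k\pi_k=\sum_{i=1}^n\,i\sum_{j\ge1}\pi_{k-ij}.
$$
By monotonicity, $i\sum_{j\ge1}\pi_{k-ij}\ge P_{k-i,n}\ge P_{kn}-i\pi_k$.
Keeping only $i\le l$, we get $k\pi_k\ge lP_{kn}-l^2\pi_k$. For $1\le k\le m$
this gives $\pi_k\ge lP_{kn}/(2m)$, and hence
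$P_{k-1,n}\le e^{-l/(2m)}P_{kn}$. Iterate $d$ times.
\end{proof}

For the numerical value $0.72$ we also use a theorem of
Szekeres~\cite{Szekeres,Canfield}. Fix $v>0$ and put
$$
I=\int_0^v\frac{t\,dt}{e^t-1},\qquad u=\frac{v}{\sqrt I},\qquad
g=2\sqrt I-u\log(1-e^{-v}).
$$
Then the number of partitions of $m$ into at most $u\sqrt m$ parts is
$\exp((g+o(1))\sqrt m)$. We need two instances:
\begin{equation}
\begin{array}{llll}
v=2:&I=1.2138\ldots,&u=1.8152\ldots,&g=2.467\ldots;\\
v=3:&I=1.4413\ldots,&u=2.4988\ldots,&g=2.528\ldots.
\end{array}
\label{szek}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $P=P_{mn}$. If $r=1$, replace it by $2$; the bounds of Theorem~\ref{fine}
remain true. For bounded $m$ the algorithm of~\cite{KE} costs $O(n)$, so we may
assume that $m$ is large. Put $\eta=(2r)^{-10}$.

\emph{Case 1: $3\le n\le\eta\sqrt m$.} Lemma~\ref{lem_count}(i), with $l=3$ and
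with $l=n$, gives $P\ge m^3/36$ and $P\ge(2r)^{20n}$. By Theorem~\ref{fine}(b)
the cost is
$$
O\big(n\,m^2(2r)^n\big)=O\big(nP^{2/3+1/20}\big)=O\big(nP^{0.72}\big).
$$

In the remaining cases $n>\eta\sqrt m$. Put $l=\lfloor\eta\sqrt m\rfloor$. Then
$P\ge e^l$ by Lemma~\ref{lem_count}(i), so every factor $m^{O(1)}$ is
$P^{o(1)}$ as $m\to\infty$, uniformly in $n$.

\emph{Case 2: $n>\eta\sqrt m$ and $r=2$.} For $n\le2.5\sqrt m$ we use
Theorem~\ref{fine}(b) and put $H=2^n$. For $n>2.5\sqrt m$ we use
Theorem~\ref{fine}(c) and put
$H=P_{\lfloor m/2\rfloor,n}\le\exp(\pi\sqrt{m/3})$. The cost is
$n\,m^{O(1)}H$. For large $m$ we have the following bounds.
$$
\begin{array}{l|l|l|l}
\text{range of }n&\log H\le&\log P\ge&\log H/\log P\le\\ \hline
\eta\sqrt m<n\le\sqrt m&0.694\,n&1.99\,n&0.349\\
\sqrt m<n\le2\sqrt m&1.387\sqrt m&1.99\sqrt m&0.697\\
2\sqrt m<n\le2.5\sqrt m&1.733\sqrt m&2.46\sqrt m&0.705\\
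2.5\sqrt m<n&1.814\sqrt m&2.527\sqrt m&0.718
\end{array}
$$
The first two lower bounds follow from Lemma~\ref{lem_count}(i), applied with
$\min(n,\lfloor\sqrt m\rfloor)$ parts, and Stirling's formula. The last two
follow from (\ref{szek}). The cost is therefore
$nP^{0.718+o(1)}=O(nP^{0.72})$.

\emph{Case 3: $n>\eta\sqrt m$ and $r\ge3$.} Define $\delta\in(0,1)$ by
$\pi\sqrt{2r\delta/3}=\eta/25$, and run Algorithm~\ref{alg_gen} with
$$
d=\lfloor\delta m\rfloor,\qquad
L=\Big\lceil\big((m+1)\,e^{-dl/(2m)}P\big)^{1/2}\Big\rceil .
$$
Then $|\cS|\le L^2$ by (\ref{sizeS}) and Lemma~\ref{lem_count}(iii). From
$P\ge e^l$ we get $L\ge e^{l/4}$. Lemma~\ref{lem_count}(ii) gives, for large
$m$,
$$
M\le e^{0.04\,\eta\sqrt m}\le e^{0.0425\,l}\le L^{0.17}.
$$
So Lemma~\ref{lem_mm} applies, and the algorithm costs
$n\,m^{O(1)}L^{2+\varepsilon}$.

For large $m$ we have $dl/(2m)\ge\delta\eta\sqrt m/3$, while
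$\log P\le3\sqrt m$ by Lemma~\ref{lem_count}(ii). Hence
$L^2\le P^{1-\delta\eta/9+o(1)}$. If $\varepsilon$ is small enough in terms of
$r$, the cost is $O(nP^\gamma)$ with $\gamma=1-\delta\eta/10$. This $\gamma$
exceeds $0.72$, so it also serves in Case 1.
\end{proof}

\section{Examples}\label{sec_examples}

We report no timings. The examples below can be checked by hand.

\subsection{Explicit Expressions}

For ${}_1F_0(a;X)$ there is only one state. Let $F=\sum_kF_k$. Summing
(\ref{R1}) and (\ref{R3}) over $k$ gives $\Psi(\bz^{i-})=aF/(1-x_i)$, and
(\ref{R2}) becomes
$$
\sum_kkF_k=\sum_i\frac{ax_i}{1-x_i}\,F .
$$
The solution with $F_0=1$ is the known formula $F=\det(I-X)^{-a}$.

For ${}_1F_1(a;b;X)$, identify a state with the set $S=\{i:e_i=1\}$ and write
$j=|S|$. After the half-states are eliminated, Algorithm~\ref{alg_rec} is the
single recurrence
\begin{multline}
\big(k+j(b-1-\theta(j-1))\big)\,\psi_k(S)
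=\sum_{i\notin S}\psi_k(S\cup\{i\})\\
+\sum_{i\in S}x_i\Big(\psi_{k-1}(S)
 +(a-\theta(j-1))\,\psi_{k-1}(S\setminus\{i\})\Big).
\label{oneFone}
\end{multline}
Here $\psi_0(\emptyset)=1$, $\psi_0(S)=0$ for $S\ne\emptyset$, and
$F_k=\psi_k(\emptyset)$. For $n=2$ it gives $F_1=a(x_1+x_2)/b$ and
$$
F_2=\frac{a(a+1)}{2b(b+1)}(x_1^2+x_2^2)
+\frac{a}{b(b+1)}\Big(a+\frac{a-\theta}{b-\theta}\Big)x_1x_2 .
$$
This agrees with (\ref{trunc}), since
$C_{(2)}=x_1^2+x_2^2+\frac{2\theta}{1+\theta}x_1x_2$ and
$C_{(1,1)}=\frac{2}{1+\theta}x_1x_2$.

\subsection{Eigenvalue Statistics}

Consider a real $n\times n$ Wishart matrix with $l$ degrees of freedom and
covariance $\Sigma$. Up to an explicit factor, the distribution function of its
largest eigenvalue is
$$
{}_1F_1^{(2)}\big(\tfrac{n+1}2;\tfrac{n+l+1}2;\tfrac x2\Sigma^{-1}\big);
$$
see \cite[\S6.2]{KE}. These parameters satisfy the hypothesis of
Theorem~\ref{fine}(a). All coefficients in (\ref{oneFone}) are then positive,
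so its sums involve no cancellation. Since $F_k$ is homogeneous, one run gives
the truncation for all $x$.

For $n=10$ and $m=500$, the truncation has more than $7\cdot10^{13}$ terms, by
Lemma~\ref{lem_count}(i). The right sides of (\ref{oneFone}) contain
$mn2^n=5.12\cdot10^6$ summands in all.

\section{Conclusions and Open Problems}\label{sec_concl}

For one matrix argument of size $n\ge3$, and for fixed $p$ and $q$, the cost of
(\ref{trunc}) per eigenvalue is bounded by a power less than one of the number
of terms. This depends on the product form of the coefficients. No such bound
can hold for a series of Jack functions with arbitrary coefficients, since all
of them must be read.

We do not know whether Theorem~\ref{main} holds with an exponent $\gamma<1$
independent of $p$ and $q$. An analogue of Lemma~\ref{lem_jacobi} for $r\ge3$
would be a step in this direction, and would remove the need for fast matrix
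multiplication. We also leave open the corresponding bound for two matrix
arguments.

Algorithms~\ref{alg_half} and~\ref{alg_gen}, and the proof of
Theorem~\ref{fine}(b), extrapolate in the parameters, and we make no claim
about their behavior in floating point arithmetic. It would be useful to have
stable versions that work directly at the given parameters.

\begin{thebibliography}{99}

\bibitem{BF} T.~H. Baker and P.~J. Forrester, \emph{The Calogero--Sutherland
model and generalized classical polynomials}, Comm. Math. Phys. \textbf{188}
(1997), 175--216. Equation numbers refer to arXiv:solv-int/9608004.

\bibitem{ButlerWood} R.~W. Butler and A.~T.~A. Wood, \emph{Laplace
approximations for hypergeometric functions with matrix argument}, Ann.
Statist. \textbf{30} (2002), 1155--1177.

\bibitem{Canfield} E.~R. Canfield, \emph{From recursions to asymptotics: on
Szekeres' formula for the number of partitions}, Electron. J. Combin.
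\textbf{4} (1997), no.~2, R6.

\bibitem{CDEKK} C.~Chan, V.~Drensky, A.~Edelman, R.~Kan, and P.~Koev, \emph{On
computing Schur functions and series thereof}, J. Algebraic Combin.
\textbf{50} (2019), 127--141.

\bibitem{ChenSahi} H.~Chen and S.~Sahi, \emph{Differential equations for
Macdonald's hypergeometric series}, arXiv:2510.10875.

\bibitem{Cherednik} I.~Cherednik, \emph{A unification of
Knizhnik--Zamolodchikov and Dunkl operators via affine Hecke algebras},
Invent. Math. \textbf{106} (1991), 411--431.

\bibitem{Coppersmith} D.~Coppersmith, \emph{Rapid multiplication of
rectangular matrices}, SIAM J. Comput. \textbf{11} (1982), 467--471.

\bibitem{FR} P.~J. Forrester and E.~M. Rains, \emph{A Fuchsian matrix
differential equation for Selberg correlation integrals}, Comm. Math. Phys.
\textbf{309} (2012), 771--792.

\bibitem{GrossRichards} K.~I. Gross and D.~St.~P. Richards, \emph{Total
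positivity, spherical series, and hypergeometric functions of matrix
argument}, J. Approx. Theory \textbf{59} (1989), 224--246.

\bibitem{GuptaRichards} R.~D. Gupta and D.~St.~P. Richards,
\emph{Hypergeometric functions of scalar matrix argument are expressible in
terms of classical hypergeometric functions}, SIAM J. Math. Anal. \textbf{16}
(1985), 852--858.

\bibitem{HNTT} H.~Hashiguchi, Y.~Numata, N.~Takayama, and A.~Takemura,
\emph{The holonomic gradient method for the distribution function of the
largest root of a Wishart matrix}, J. Multivariate Anal. \textbf{117} (2013),
296--312.

\bibitem{Kadell} K.~W.~J. Kadell, \emph{The Selberg--Jack symmetric
functions}, Adv. Math. \textbf{130} (1997), 33--102.

\bibitem{Kerov} S.~V. Kerov, \emph{Anisotropic Young diagrams and Jack
symmetric functions}, Funct. Anal. Appl. \textbf{34} (2000), 41--51.

\bibitem{KS} F.~Knop and S.~Sahi, \emph{A recursion and a combinatorial
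formula for Jack polynomials}, Invent. Math. \textbf{128} (1997), 9--22.

\bibitem{KE} P.~Koev and A.~Edelman, \emph{The efficient evaluation of the
hypergeometric function of a matrix argument}, Math. Comp. \textbf{75} (2006),
833--846.

\bibitem{Lassalle} M.~Lassalle, \emph{Polyn\^omes de Jacobi
g\'en\'eralis\'es}, C. R. Acad. Sci. Paris S\'er. I Math. \textbf{312} (1991),
425--428.

\bibitem{Liu} F.~Liu, \emph{Differential equations for Macdonald's
hypergeometric series via Dunkl operators of type A}, arXiv:2611.29289.

\bibitem{Matsuo} A.~Matsuo, \emph{Integrable connections related to zonal
spherical functions}, Invent. Math. \textbf{110} (1992), 95--121.

\bibitem{muirhead} R.~J. Muirhead, \emph{Aspects of multivariate statistical
theory}, Wiley, New York, 1982.

\bibitem{Noro} M.~Noro, \emph{System of partial differential equations for the
hypergeometric function ${}_1F_1$ of a matrix argument on diagonal regions},
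Proceedings of ISSAC 2016, ACM, 2016.

\bibitem{OY} R.~Ohkawa and Y.~Yoshida, \emph{Wall-crossing for vortex
partition function and handsaw quiver variety}, arXiv:2208.00435.

\bibitem{Stanley} R.~P. Stanley, \emph{Some combinatorial properties of Jack
symmetric functions}, Adv. Math. \textbf{77} (1989), 76--115.

\bibitem{Szekeres} G.~Szekeres, \emph{Some asymptotic formulae in the theory
of partitions (II)}, Quart. J. Math. Oxford (2) \textbf{4} (1953), 96--111.

\bibitem{TV} V.~Tarasov and A.~Varchenko, \emph{Geometry of $q$-hypergeometric
functions as a bridge between Yangians and quantum affine algebras}, Invent.
Math. \textbf{128} (1997), 501--588.

\bibitem{Williams} R.~Williams, \emph{Nonuniform ACC circuit lower bounds},
J. ACM \textbf{61} (2014), no.~1, Art.~2.

\end{thebibliography}

\end{document}
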